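# A Short Proof of the Reich–Sabach Strong Convergence Theorem in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Reich and Sabach on the strong convergence of an inexact proximal-type algorithm to a common zero of maximal monotone operators in a reflexive Banach space. As in their theorem, a common zero is assumed to exist, the underlying convex function is uniformly Fréchet differentiable and totally convex on bounded sets, the step sizes stay away from zero, and the errors multiplied by the step sizes tend to zero. One estimate replaces the usual analysis of the proximal points and their residuals. The proof does not use the continuity of the gradient, and it shows that the second error condition of the original theorem can be dropped.

## 1. Introduction

Throughout, $X\neq\{0\}$ is a real reflexive Banach space, $X^*$ is its dual, and $\langle\cdot,\cdot\rangle$ is the pairing between them. Both norms are written $\|\cdot\|$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle a^*-b^*,a-b\rangle\ge0$ for all $(a,a^*)$ and $(b,b^*)$ in its graph, and *maximal monotone* if, in addition, it has no proper monotone extension. The function $f:X\to\mathbb R$ is always convex, continuous and Gâteaux differentiable. Every real-valued Legendre function has these properties.

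The proximal point algorithm of Martinet [13] and Rockafellar [18] is the classical method for solving $0^*\in Ax$ in Hilbert space. Its iterates need not converge strongly, as Güler [10] showed. Solodov and Svaiter [20] obtained strong convergence by following each proximal step with a projection of the starting point onto the intersection of two half-spaces, a device which goes back to Haugazeau [11]. Their method was carried over to Banach spaces by Kamimura and Takahashi [12] and by Gárciga Otero and Svaiter [9]. Reich and Sabach [16, Theorem 1] proved the strong convergence of the following version, which allows several operators $A_i$, step sizes $\lambda_n^i>0$ and errors $\eta_n^i\in X^*$:

$$
\begin{cases}
x_0\in X,\\
\eta_n^i=\xi_n^i+\dfrac1{\lambda_n^i}\big(\nabla f(y_n^i)-\nabla f(x_n)\big),\qquad \xi_n^i\in A_iy_n^i,\\
H_n=\{z\in X:\langle\xi_n^i,z-y_n^i\rangle\le0\text{ for all }i\},\\
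W_n=\{z\in X:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{proj}^f_{H_n\cap W_n}(x_0),\qquad n=0,1,2,\dots
\end{cases}\tag{1.1}
$$

Here $\operatorname{proj}^f$ is the Bregman projection (see Section 2.2). Variants with other half-spaces are studied in [17]. The closest general framework is that of Bauschke and Combettes [2], given a concise form by Combettes and Nguyen [7, Proposition 2.5]. It reduces convergence to showing that weak cluster points are solutions, which must then be checked for each algorithm.

That check is the main difficulty. In [16] it is made by proving in turn that
$$D_f(y_n^i,x_n)\to0,\qquad y_n^i-x_n\to0,\qquad \nabla f(y_n^i)-\nabla f(x_n)\to0,\qquad \xi_n^i\to0,$$
and then passing to the limit in the graph of $A_i$. The first limit uses the hypothesis $\limsup_n\langle\eta_n^i,y_n^i\rangle\le0$. The third uses a separate proposition on the uniform continuity of $\nabla f$. Uniform continuity of gradients is also required in [7, Theorem 3.2(iv)].

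Our proof needs none of these four limits. We test the proximal equation at one point, obtained by moving $x_{n+1}$ slightly towards a point of the domain of $A_i$. Both $\xi_n^i$ and $y_n^i$ then drop out, leaving an inequality for $x_n$ alone. This estimate, Claim 3 below, is our contribution. Perturbing a test point along a segment is in the spirit of Minty's method [15]. Claims 1 and 2 and the final comparison of values are standard for methods of Haugazeau type (cf. [2, 6, 12, 20]). No result of [16] is used, and only textbook functional and convex analysis is quoted.

Section 2 proves the known auxiliary facts we need. The theorem is stated and proved in Section 3. Section 4 concerns operators with no common zero, and Section 5 records a variation that follows from the same proof.

## 2. Preliminaries

**2.1. Some facts about Bregman distances.** The *Bregman distance* is
$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
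It is nonnegative, and it is convex and continuous in $y$. Expanding the definition gives the *three point identity*
$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle.\tag{2.1}$$

The function $f$ is *uniformly Fréchet differentiable on bounded sets* if, for each nonempty bounded $E\subset X$,
$$\sup_{x\in E}D_f(x+h,x)=o(\|h\|)\qquad\text{as }h\to0.\tag{2.2}$$
It is *totally convex on bounded sets* if, for each such $E$ and each $\varepsilon>0$,
$$\nu_f(E,\varepsilon):=\inf\{D_f(y,x):x\in E,\ \|y-x\|=\varepsilon\}>0 .$$
We use total convexity only in the following form (cf. [5, Proposition 1.2.2]). Note that $y$ is unrestricted.

**Lemma 1.** *Let $f$ be totally convex on bounded sets. For each nonempty bounded $E\subset X$ and each $\varepsilon>0$, there is $\delta>0$ such that*
$$s\|y-x\|\le D_f(y,x)+s\varepsilon\qquad\text{for all }x\in E,\ y\in X,\ 0\le s\le\delta .$$

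**Proof.** Put $\delta=\nu_f(E,\varepsilon)/\varepsilon$ and $r=\|y-x\|$. The case $r\le\varepsilon$ is trivial. If $r>\varepsilon$, convexity gives
$$\delta\varepsilon\le D_f\big(x+\tfrac\varepsilon r(y-x),x\big)\le\tfrac\varepsilon rD_f(y,x),$$
so $sr\le\delta r\le D_f(y,x)$. $\square$

Taking $s=\delta$, we see that each function $D_f(\cdot,x)$ has bounded sublevel sets. Since $\varepsilon$ is arbitrary, we also see that
$$\{x_n\}\text{ bounded and }D_f(u_n,x_n)\to0\quad\Longrightarrow\quad\|u_n-x_n\|\to0.\tag{2.3}$$

**2.2. Bregman projections.** Let $f$ be totally convex on bounded sets, let $x\in X$, and let $C\subset X$ be nonempty, closed and convex. The function $D_f(\cdot,x)$ is weakly lower semicontinuous and has bounded sublevel sets. By reflexivity it attains its minimum over $C$ at some $w$. For $z\in C$, its derivative at $w$ in the direction $z-w$ is nonnegative. By (2.1), this says that
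$$D_f(z,w)+D_f(w,x)\le D_f(z,x)\qquad\text{for all }z\in C.\tag{2.4}$$
Since $D_f(z,w)>0$ for $z\ne w$, the minimizer is unique. It is the *Bregman projection* $\operatorname{proj}_C^f(x)$.

**2.3. Zeroes and resolvents.** If $A$ is maximal monotone, then the definition gives at once
$$A^{-1}(0^*)=\{z\in X:\langle a^*,z-a\rangle\le0\text{ for all }(a,a^*)\in\operatorname{graph}A\}.\tag{2.5}$$
In particular, this set is closed and convex.

The next lemma shows that (1.1) can be run without errors. It plays no part in the convergence argument. In [16] this fact is taken from [1, Corollary 3.14(ii)]. For completeness we prove it by the method of Simons and Zălinescu [19] (see also [14]).

We use the sandwich form of the Hahn–Banach theorem (see [3] or [4]): *if $F,G:Y\to(-\infty,+\infty]$ are convex functions on a Banach space $Y$, $F\ge-G$, and $G$ is finite and continuous at a point where $F$ is finite, then $F\ge L\ge-G$ for some continuous affine function $L$.*

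**Lemma 2.** *Let $f$ be totally convex on bounded sets and let $A$ be a maximal monotone operator with a zero $p$. For all $x\in X$ and $\lambda>0$, there is $(y,\xi)\in\operatorname{graph}A$ such that $\lambda\xi+\nabla f(y)-\nabla f(x)=0^*$.*

**Proof.** Let $h=\lambda^{-1}D_f(\cdot,x)$ and let $h^*$ be its Fenchel conjugate. Lemma 1, with $E=\{x\}$ and $\varepsilon=1$, gives $h^*(u^*)\le\langle u^*,x\rangle+\|u^*\|$ when $\lambda\|u^*\|\le\delta$. Hence $h^*$ is continuous at $0^*$. On $X\times X^*$, consider $G(u,u^*)=h(u)+h^*(-u^*)$ and the Fitzpatrick function [8]
$$F(u,u^*)=\sup_{(a,a^*)\in\operatorname{graph}A}\big(\langle u^*,u\rangle-\langle u^*-a^*,u-a\rangle\big).$$
The function $F$ is a supremum of affine functions. It equals $\langle u^*,u\rangle$ on the graph of $A$ and, by maximality, exceeds it elsewhere. Thus $F\ge-G$ by the Fenchel–Young inequality. The sandwich theorem applies at $(p,0^*)$, and by reflexivity the resulting function has the form
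$$L(u,u^*)=\langle\xi,u\rangle+\langle u^*,y\rangle+\gamma,\qquad \xi\in X^*,\ y\in X,\ \gamma\in\mathbb R.$$

From $L\ge-G$ and $h^{**}=h$ we get $\gamma\ge h^*(-\xi)+h(y)$. From $F\ge L$ we then get, for all $(a,a^*)\in\operatorname{graph}A$,
$$\langle a^*-\xi,a-y\rangle\ge\gamma+\langle\xi,y\rangle\ge h(y)+h^*(-\xi)+\langle\xi,y\rangle\ge0 .$$
By maximality, $\xi\in Ay$. The choice $(a,a^*)=(y,\xi)$ now forces equality in the Fenchel–Young inequality. So $-\xi=\nabla h(y)$, which is the required equation. $\square$

## 3. The Strong Convergence Theorem

**Theorem 1.** *Let $A_i:X\to2^{X^*}$, $i\in I$, be a nonempty family of maximal monotone operators with $Z:=\bigcap_{i\in I}A_i^{-1}(0^*)\ne\varnothing$. Let $f:X\to\mathbb R$ be a continuous convex function which is uniformly Fréchet differentiable and totally convex on bounded sets. Then, for each $x_0\in X$ and all step sizes $\lambda_n^i>0$, there is a sequence satisfying (1.1), even with all $\eta_n^i=0^*$. Moreover, every sequence $\{x_n\}$ satisfying (1.1) with*
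$$\liminf_{n\to\infty}\lambda_n^i>0\quad\text{and}\quad\lim_{n\to\infty}\|\lambda_n^i\eta_n^i\|=0\qquad\text{for each }i\in I\tag{3.1}$$
*converges strongly to $\operatorname{proj}_Z^f(x_0)$.*

This contains [16, Theorem 1], which also assumes that $I$ is finite, that $f$ is Legendre and bounded on bounded sets, and that $\limsup_n\langle\eta_n^i,y_n^i\rangle\le0$.

**Proof.** Write $d_n=D_f(x_n,x_0)$. By (2.1),
$$W_n=\{z\in X:D_f(z,x_n)+d_n\le D_f(z,x_0)\}.\tag{3.2}$$

**Claim 1:** *An error-free sequence exists, and every sequence satisfying (1.1) has $Z\subset W_n$ for all $n$.*

We have $W_0=X$. Suppose that $x_n$ is defined and $Z\subset W_n$. Lemma 2 provides pairs $(y_n^i,\xi_n^i)$ with $\eta_n^i=0^*$. For these, or any other pairs in the graphs, (2.5) gives $Z\subset H_n$. So the closed convex set $H_n\cap W_n$ is nonempty and $x_{n+1}$ is defined. By (2.4) and (3.2), $Z\subset H_n\cap W_n\subset W_{n+1}$, which completes the induction.

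Now fix any sequence satisfying (1.1) and (3.1).

**Claim 2:** *The sequence $\{d_n\}$ increases to a limit $d\le\inf_{z\in Z}D_f(z,x_0)$, the sequence $\{x_n\}$ is bounded, and $x_{n+1}-x_n\to0$.*

Since $W_n$ contains both $Z$ and $x_{n+1}$, (3.2) gives
$$d_n\le\inf_{z\in Z}D_f(z,x_0)\qquad\text{and}\qquad0\le D_f(x_{n+1},x_n)\le d_{n+1}-d_n .$$
This proves the first assertion. The second holds because $D_f(\cdot,x_0)$ has bounded sublevel sets, and the third follows from (2.3).

**Claim 3:** *If $i\in I$ and $(a,a^*)\in\operatorname{graph}A_i$, then $\limsup_n\langle a^*,x_n-a\rangle\le0$.*

We omit the index $i$ and put
$$s_n=\|x_{n+1}-x_n\|+\|\lambda_n\eta_n\|+\frac1{n+1},\qquad z_n=x_{n+1}+\frac{s_n}{\lambda_n}(a-x_{n+1}).$$
By Claim 2 and (3.1), we have $0<s_n\to0$, $\|z_n-x_n\|=O(s_n)$, and $s_n\le\lambda_n$ for large $n$. For such $n$,
$$
\begin{aligned}
s_n\langle a^*,y_n-a\rangle
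&\le s_n\langle\xi_n,y_n-a\rangle+(\lambda_n-s_n)\langle\xi_n,y_n-x_{n+1}\rangle\\
&=\langle\lambda_n\xi_n,y_n-z_n\rangle\\
&=\langle\nabla f(y_n)-\nabla f(x_n),z_n-y_n\rangle+\langle\lambda_n\eta_n,y_n-z_n\rangle\\
&\le D_f(z_n,x_n)-D_f(y_n,x_n)+s_n\|y_n-z_n\|.
\end{aligned}
$$
The first line uses monotonicity and $x_{n+1}\in H_n$, the third uses (1.1), and the last uses (2.1). Divide by $s_n$ and set $c=1+\|a^*\|$. The triangle inequality gives
$$
\langle a^*,x_n-a\rangle\le\left[\frac{D_f(z_n,x_n)}{s_n}+\|z_n-x_n\|\right]+\left[c\|y_n-x_n\|-\frac{D_f(y_n,x_n)}{s_n}\right].\tag{3.3}
$$
The first bracket tends to zero by (2.2). Given $\varepsilon>0$, Lemma 1 with $E=\{x_k:k\ge0\}$ and $s=cs_n$ shows that the second bracket is at most $c\varepsilon$ for all large $n$. This proves Claim 3.

To finish, let $v$ be the weak limit of some subsequence of the bounded sequence $\{x_n\}$. Claim 3 and (2.5) give $v\in Z$. Weak lower semicontinuity gives $D_f(v,x_0)\le d$, so $v=\operatorname{proj}_Z^f(x_0)$ by Claim 2. Since $v\in W_n$ for every $n$, (3.2) yields
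$$D_f(v,x_n)\le d-d_n\to0 .$$
By (2.3), the whole sequence converges strongly to $v$. $\square$

## 4. Operators with No Common Zero

The same argument recovers the divergence result of [16, Section 4].

**Theorem 2.** *Let $f$ be as in Theorem 1 and bounded on bounded sets, and let the maximal monotone operators $A_i$, $i\in I$, have no common zero. If an infinite sequence $\{x_n\}$ satisfies (1.1) and (3.1), then $\|x_n\|\to\infty$.*

**Proof.** If $\{x_n\}$ had a bounded subsequence, the nondecreasing sequence $\{d_n\}$ would be bounded. As in Claim 2, $\{x_n\}$ would then be bounded and $x_{n+1}-x_n\to0$. These are the only parts of Claim 2 used in Claim 3. By (2.5), a weak cluster point of $\{x_n\}$ would therefore be a common zero. $\square$

**Remark 1.** Theorem 2 does not assert that the sequence exists. Take $X=\mathbb R$, $f(x)=e^x$, $A\equiv1$, $x_0=0$ and $\lambda_0=1$. The first error-free step would require $e^{y_0}=0$. So the zero $p$ in Lemma 2 is needed, and the existence assertion for zero free operators in [16, Corollary 1] requires a further hypothesis, such as $\operatorname{dom}f^*=X^*$. This does not affect [16, Theorem 1].

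## 5. A Consequence of the Proof

Uniform differentiability was used only for the first bracket in (3.3). For large step sizes it can be omitted, which recovers the variation of the convergence theorem given in [16, Remark 1].

**Corollary 1.** *Let $A_i$ and $Z\neq\varnothing$ be as in Theorem 1. Let $f:X\to\mathbb R$ be convex and Gâteaux differentiable, and both bounded and totally convex on bounded sets. If $\lambda_n^i\to\infty$ and $\lambda_n^i\eta_n^i\to0^*$ for each $i$, then every sequence satisfying (1.1) converges strongly to $\operatorname{proj}_Z^f(x_0)$.*

**Proof.** In Claim 3, replace $s_n$ by its square root, and define $z_n$ with this new $s_n$. We still have $\|\lambda_n\eta_n\|\le s_n\le\lambda_n$ for large $n$, and now $\|z_n-x_n\|=o(s_n)$. A convex function which is bounded on bounded sets is Lipschitz on them, so $D_f(z_n,x_n)=O(\|z_n-x_n\|)=o(s_n)$. Hence the first bracket in (3.3) again tends to zero, and the rest of the proof is unchanged. $\square$
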